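\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\qed}{\hfill $\square$\par\medskip}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\def\Proof{\noindent{\bf Proof.}\quad}

\begin{document}
\title{A short proof and a counterexample for\\ Bayesian shrinkage prediction in regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We examine the two dominance theorems of Kobayashi and Komaki for Normal
prediction under Kullback-Leibler risk.

First, we treat their main theorem, in which the covariance matrices have
rotation invariant distributions. It cannot be proved at full strength,
because it is false: in high dimension, a mixture of the uniform prior and
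the Stein prior is a counterexample. We prove its conclusion for a family of
smoothed Stein priors in every dimension $d\geq3$.

Next, we treat their theorem on superharmonic priors adapted to the future
covariance. We prove it in full by computing one conditional expectation,
without differentiation or integrability estimates.

Finally, we transfer these results to Normal linear regression.
\end{abstract}

\section{Introduction}

Let $y\sim N_d(\mu,\Sigma)$ be observed, and let
$\tilde y\sim N_k(H\mu,\tilde\Sigma)$ be an independent future sample with
density $\tilde p(\tilde y|\mu)$. Both covariance matrices are positive
definite, and only $\mu$ is unknown. The case $H=I_d$ is the problem with
changeable covariances of \cite{kk}; a general $H$ also covers regression.
Put
$$
Q:=H^\top\tilde\Sigma^{-1}H,\qquad \Sigma_w:=(\Sigma^{-1}+Q)^{-1}.
$$

A prior is a nonnegative measurable function $\pi$ that is not almost
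everywhere zero. Its marginal density is
$$
m_\pi(z;S):=\int N_d(z;\mu,S)\pi(\mu)\,\diff\mu=E\,\pi(z+S^{1/2}Z),
$$
where $Z\sim N_d(0,I_d)$ throughout. When $m_\pi(\cdot\,;\Sigma)$ is finite,
the Bayesian predictive density and its Kullback-Leibler risk are
$$
p_\pi(\tilde y|y):=
\frac{\int\tilde p(\tilde y|\mu)N_d(y;\mu,\Sigma)\pi(\mu)\,\diff\mu}
{m_\pi(y;\Sigma)},\qquad
R(\pi,\mu):=E_\mu\log\frac{\tilde p(\tilde y|\mu)}{p_\pi(\tilde y|y)}.
$$
We write $p_{\rm I}$ for the predictive density of the uniform prior
$\pi_{\rm I}=1$. When the matrices are random but known to the predictor,
$\mathcal R$ denotes the average of $R$ over them. The law of a random
symmetric matrix $S$ is \emph{rotation invariant} if $PSP^\top$ has the same
law for every orthogonal $P$. A prior is rotation invariant if it depends
only on $\|\mu\|$.

For covariances proportional to $I_d$ and $d\geq3$, \cite{komaki} showed that
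the Stein prior $\pi_{\rm S}(\mu)=\|\mu\|^{2-d}$ improves on $\pi_{\rm I}$,
although $p_{\rm I}$ is minimax \citep{lb}. \cite{glx} extended this to all
superharmonic priors by means of the heat equation, and \cite{gx} gave
conditions for dominance in regression.

In \cite{kk}, two theorems are stated for general covariances. We follow the
statements and numbering of the arXiv version.
\begin{description}
\item[(KK1)] (Theorem 2.5; for regression, Theorem 4.1.)
Let $d\geq3$ and $H=I_d$, and let $\Sigma$ and $\tilde\Sigma$ be independent
with rotation invariant densities. For every rotation invariant superharmonic
prior $\pi$, the rescaled prior $\pi_\Sigma(\mu):=\pi(\Sigma^{-1/2}\mu)$
satisfies $\mathcal R(\pi_\Sigma,\mu)\leq\mathcal R(\pi_{\rm I},\mu)$ for all
$\mu$, with dominance if $\pi$ is not constant.
\item[(KK2)] (Theorem 3.2; for regression, Theorem 4.2.)
Write $\Sigma_w^{1/2}\Sigma^{-1}\Sigma_w^{1/2}=U^\top\Lambda U$ with $U$
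orthogonal and $\Lambda$ diagonal, and put
$A^*:=\Sigma_w^{1/2}U^\top(\Lambda^{-1}-I_d)^{1/2}$. If $z\mapsto\pi(A^*z)$
is superharmonic, then $R(\pi,\mu)\leq R(\pi_{\rm I},\mu)$ for all $\mu$,
with dominance if $\pi$ is not constant.
\end{description}

Statement (KK1) is presented there as the main result. We do not prove it at
full strength: \emph{Theorem \ref{thm:counter} shows that it is false}.
Theorem \ref{thm:repair} proves it for the priors
$(c+\|\mu\|^2)^{-\alpha/2}$ with $0<\alpha<2(d-2)$ and $c$ large.

Statement (KK2) is true, and Section \ref{sec:dep} proves it in a few lines.
The argument in \cite{kk} differentiates along a path of covariance matrices,
applies the heat equation, and integrates by parts. We replace these steps by
the inequality $E_\mu[p_{\rm I}/p_\pi]\leq1$. The closest earlier argument
is Proposition 3.2 of \cite{lk}, for Gamma models. There the observed
statistic is written as the pooled statistic plus independent noise, and
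Jensen's inequality is applied. Our proof is the Normal counterpart of that
argument. By working with the ratio $p_{\rm I}/p_\pi$, it needs none of the
boundedness and logarithmic integrability conditions assumed there.
Section \ref{sec:dep} can be read directly after Lemmas \ref{lem:ratio} and
\ref{lem:minimax}.

\section{Priors that do not use the future covariance}
\label{sec:indep}

We begin with two standard lemmas. For proportional covariances they can be
found in \cite{glx}. Let
$$
w:=\Sigma_w(\Sigma^{-1}y+H^\top\tilde\Sigma^{-1}\tilde y).
$$

\begin{lemma}
\label{lem:ratio}
The vectors $w\sim N_d(\mu,\Sigma_w)$ and $y-w\sim N_d(0,\Sigma-\Sigma_w)$
are independent. If $m_\pi(\cdot\,;\Sigma)$ is finite, then
$$
L:=\frac{p_{\rm I}(\tilde y|y)}{p_\pi(\tilde y|y)}
=\frac{m_\pi(y;\Sigma)}{m_\pi(w;\Sigma_w)},\qquad
R(\pi,\mu)-R(\pi_{\rm I},\mu)=E_\mu\log L.
$$
\end{lemma}

\begin{lemma}
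\label{lem:minimax}
Under $R$, and also under $\mathcal R$, the density $p_{\rm I}$ has constant
risk and is minimax.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:ratio}.}\quad
The first claim holds because $E_\mu w=\mu$ and
${\rm Var}(w)={\rm Cov}(y,w)=\Sigma_w$. Completing the square in $\mu$ gives
\begin{equation}
N_d(y;\mu,\Sigma)\,\tilde p(\tilde y|\mu)
=p_{\rm I}(\tilde y|y)\,N_d(w;\mu,\Sigma_w),
\label{eq:factor}
\end{equation}
where the factor $p_{\rm I}$ is identified by integrating over $\mu$.
Integrating against $\pi$ instead gives the formula for $L$. Its denominator
is finite because $\Sigma_w\preceq\Sigma$. By (\ref{eq:factor}),
$\log(\tilde p/p_{\rm I})$ is integrable, with mean
\begin{equation}
R(\pi_{\rm I},\mu)=\tfrac12\log(|\Sigma|/|\Sigma_w|),
\label{eq:flat}
\end{equation}
so the two risks may be subtracted. \qed

\noindent{\bf Proof of Lemma \ref{lem:minimax}.}\quad
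Under the prior $\pi=N_d(0,\tau I_d)$, the ratio $\tilde p/p_\pi$ is the
posterior density of $\mu$ given $(y,\tilde y)$ divided by that given $y$.
The minimal Bayes risk is therefore
$$
\frac12\log\frac{|\tau^{-1}I_d+\Sigma^{-1}+Q|}{|\tau^{-1}I_d+\Sigma^{-1}|}.
$$
This is a lower bound for the minimax risk, and it tends to (\ref{eq:flat})
as $\tau\to\infty$. For $\mathcal R$, average over the matrices and use
Fatou's lemma. \qed

Now let $\pi$ be rotation invariant, and put
$$
\theta:=\Sigma^{-1/2}\mu,\qquad V:=\Sigma^{-1/2}\Sigma_w\Sigma^{-1/2},\qquad
\phi(\theta,S):=E\log m_\pi(\theta+S^{1/2}Z;S).
$$
Lemma \ref{lem:ratio} and a linear change of variables give
\begin{equation}
\Delta(\mu,\Sigma,Q):=R(\pi_\Sigma,\mu)-R(\pi_{\rm I},\mu)
=\phi(\theta,I_d)-\phi(\theta,V).
\label{eq:Delta}
\end{equation}
For every orthogonal $P$,
\begin{equation}
\Delta(P\mu,P\Sigma P^\top,PQP^\top)=\Delta(\mu,\Sigma,Q).
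\label{eq:rot}
\end{equation}

Under the hypotheses of (KK1), the average of $\Delta$ thus depends only on
$\|\mu\|$. The proof in \cite{kk} uses this invariance to replace $\mu$ by a
vector $\mu^*$ of the same length that maximizes
$\|\Sigma^{-1/2}\mu^*\|/\|\Sigma_w^{-1/2}\mu^*\|$. However, $\mu^*$ depends
on the matrices being averaged, whereas the invariance applies only to a
fixed vector. The next theorem shows that this gap cannot be filled.

\begin{theorem}
\label{thm:counter}
Let $d\geq10^6$ and $H=I_d$. There are $\epsilon>0$, $\mu\in\mathbb R^d$, and
smooth rotation invariant densities for independent $\Sigma$ and
$\tilde\Sigma$, with compact support in the positive definite cone, such that
the rotation invariant superharmonic prior $\pi=1+\epsilon\pi_{\rm S}$
satisfies
$$
\mathcal R(\pi_\Sigma,\mu)>\mathcal R(\pi_{\rm I},\mu).
$$
In particular, the predictive density based on $\pi_\Sigma$ is not minimax.
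\end{theorem}

\Proof
Put $n_s(x):=s^{-1/2}e^{-x^2/(2s)}$. The function
$h(\mu):=\int_0^\infty\prod_i n_t(\mu_i)\,\diff t$ is a constant multiple of
$\pi_{\rm S}$, so we may take $\pi=1+\epsilon h$. Then $m_\pi=1+\epsilon m_h$,
where
\begin{equation}
m_h(z;S)=\int_0^\infty|S+tI_d|^{-1/2}
\exp\{-\tfrac12z^\top(S+tI_d)^{-1}z\}\,\diff t.
\label{eq:mh}
\end{equation}

We first consider $\Sigma=I_d$ and $Q_0:=\diag(d-1,0,\dots,0)$, for which
$V=\diag(1/d,1,\dots,1)$. Draw $\mu$ from $N_d(0,I_d/2)$. Then each of $y$
and $w$ has independent centered Normal coordinates. All of them have
variance $3/2$, except $w_1$, whose variance is $1/2+1/d$. Let
\begin{align*}
F&:=m_h(y;I_d)=\int_0^\infty\prod_{i\geq1}n_{1+t}(y_i)\,\diff t,\\
G&:=m_h(w;V)=\int_0^\infty n_{t+1/d}(w_1)\prod_{i\geq2}n_{1+t}(w_i)\,\diff t.
\end{align*}
Both are bounded. We claim that
\begin{equation}
E\sqrt F>E\sqrt G.
\label{eq:sqrt}
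\end{equation}
In the computations below, $Ee^{-ax^2}=(1+3a)^{-1/2}$ for $x\sim N(0,3/2)$
and $a>-1/3$.

For $s\geq1$ we have
$\{E\sqrt{n_s(y_i)}\}^2=s^{-1/2}(1+\frac3{4s})^{-1}\geq\frac47s^{-1/2}$.
Now $\sqrt F$ is the $L^2(\diff t)$ norm of $\prod_i\sqrt{n_{1+t}(y_i)}$, and
the mean of a norm is at least the norm of the mean. Hence
\begin{equation}
(E\sqrt F)^2\geq\Big(\frac47\Big)^d\int_0^\infty(1+t)^{-d/2}\,\diff t
>\Big(\frac47\Big)^d\,\frac2d.
\label{eq:lower}
\end{equation}

For $G$ we use the Cauchy-Schwarz inequality $(E\sqrt G)^2\leq E[g]\,E[G/g]$
with
$$
g:=\frac1{1+w_1^2d}\prod_{i\geq2}e^{-w_i^2/4}.
$$
For $i\geq2$,
$$
Ee^{-w_i^2/4}=(4/7)^{1/2},\qquad
E\big[e^{w_i^2/4}n_{1+t}(w_i)\big]=(4/7)^{1/2}(1+t/7)^{-1/2}.
$$
The density of $w_1$ is less than $0.57$. Replacing it by this constant gives
$$
E\frac1{1+w_1^2d}\leq\frac2{\sqrt d},\qquad
E\big[(1+w_1^2d)\,n_{t+1/d}(w_1)\big]\leq\frac32(2+td).
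$$
Therefore
\begin{align*}
(E\sqrt G)^2
&\leq\frac3{\sqrt d}\Big(\frac47\Big)^{d-1}
\int_0^\infty(2+td)(1+t/7)^{-(d-1)/2}\,\diff t\\
&=\frac{21}{4\sqrt d}\Big(\frac47\Big)^d
\Big\{\frac{28}{d-3}+\frac{196\,d}{(d-3)(d-5)}\Big\}.
\end{align*}
For $d\geq10^6$ the expression in braces is less than $225/d$, so
$(E\sqrt G)^2<(4/7)^d\cdot1.2/d$. Together with (\ref{eq:lower}), this proves
(\ref{eq:sqrt}).

By scaling,
$\int_0^\infty\log(1+\epsilon x)\,\epsilon^{-3/2}\,\diff\epsilon=C\sqrt x$
with $0<C<\infty$. Thus (\ref{eq:sqrt}) and Tonelli's theorem give an
$\epsilon>0$ for which
$$
E\log(1+\epsilon F)>E\log(1+\epsilon G).
$$
By (\ref{eq:Delta}), this says that $\Delta(\mu,I_d,Q_0)$ has positive mean
under $\mu\sim N_d(0,I_d/2)$.

It remains to pass to densities. Let $P$ and $P'$ be independent uniformly
distributed orthogonal matrices, and put
$$
\bar\Delta(\mu,\Sigma,Q):=E\,\Delta(\mu,P\Sigma P^\top,P'QP'^\top).
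$$
By (\ref{eq:rot}), $\bar\Delta(\mu,I_d,Q_0)$ has the same positive mean, so
it is positive at some $\mu$, which we now fix. By (\ref{eq:mh}),
$\log m_\pi(z;S)$ is continuous, and it is bounded as long as the eigenvalues
of $S$ stay away from zero. Hence $\bar\Delta$ is continuous on
$\{\Sigma\succ0,\ Q\succeq0\}$, and it is positive on a product neighborhood
$\mathcal U\times\mathcal U'$ of $(I_d,Q_0)$. Choose independent $\Sigma$ and
$\tilde\Sigma$ with smooth compactly supported densities on the positive
definite cone such that $\Sigma\in\mathcal U$ and
$\tilde\Sigma^{-1}\in\mathcal U'$. The densities of $P\Sigma P^\top$ and
$P'\tilde\Sigma P'^\top$ then have the required properties. \qed

We have not tried to minimize the dimension. The conclusion of (KK1) does
hold for priors of Stein type that vary slowly enough. Adding a large
constant to the squared norm in order to control a remainder is a device of
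\cite{stein}.

\begin{theorem}
\label{thm:repair}
Let $d\geq3$ and $0<\alpha<2(d-2)$. There is a constant $c_0=c_0(d,\alpha)$
with the following property. Let $\pi(\mu)=(c+\|\mu\|^2)^{-\alpha/2}$ with
$c\geq c_0$. Let $\Sigma\succ0$ and $Q\succeq0$ be independent with rotation
invariant laws, and suppose that $Q$ is not almost surely zero. Then
$E\,\Delta(\mu,\Sigma,Q)<0$ for every $\mu$. Consequently, if
$\mathcal R(\pi_{\rm I},\mu)$ is finite, the predictive density based on
$\pi_\Sigma$ dominates $p_{\rm I}$ and is minimax under $\mathcal R$.
\end{theorem}

\Proof
We first bound $\Delta$ by a linear function of $B:=I_d-V\succeq0$. Assume
$c\geq1$, and let $K$ denote constants depending only on $d$ and $\alpha$.
For a positive function $f$ put
$$
M_f:=\frac{\nabla^2f}{f}-\frac{\nabla f\,\nabla f^\top}{2f^2},
$$
where $\nabla^2f$ is the Hessian matrix. Let $\rho(x):=(c+\|x\|^2)^{1/2}$ and
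write $\rho=\rho(\theta)$. Then $\|\nabla^j\pi(x)\|\leq K\rho(x)^{-\alpha-j}$
for $j\leq3$, and $(1+\|u\|)^{-1}\leq\rho(\theta+u)/\rho\leq1+\|u\|$. By the
mean value theorem, $f=\pi$ satisfies
\begin{align*}
\|\nabla^jf(\theta+u)-\nabla^j\pi(\theta)\|
&\leq K(1+\|u\|)^K\rho^{-\alpha-j-1}\qquad(j=0,1,2),\\
1/f(\theta+u)&\leq K(1+\|u\|)^K\rho^{\alpha}.
\end{align*}
The same bounds hold for $f=m_\pi(\cdot\,;S)$ whenever $S\preceq I_d$:
replace $u$ by $u+S^{1/2}Z$ and take means, using Jensen's inequality in the
second line. For such $f$ and $j=1,2$, the value of $\nabla^jf/f$ at
$\theta+u$ therefore differs from that of $\nabla^j\pi/\pi$ at $\theta$ by at
most $K(1+\|u\|)^K\rho^{-j-1}$. Hence
\begin{equation}
\|M_f(\theta+u)-M_\pi(\theta)\|\leq K(1+\|u\|)^K\rho^{-3}.
\label{eq:approx}
\end{equation}

Let $S_t:=V+tB$ and $f_t:=m_\pi(\cdot\,;S_t)$ for $0\leq t\leq1$. Both $f_t$
and $N_d(\cdot\,;\theta,S_t)$ solve $\partial_tf=\frac12\tr(B\nabla^2f)$.
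As in \cite{glx}, differentiation and two integrations by parts give
$$
\frac{\diff}{\diff t}\phi(\theta,S_t)
=E\tr\{BM_{f_t}(\theta+S_t^{1/2}Z)\}.
$$
The polynomial bounds above justify these operations. Integrating over $t$
and using (\ref{eq:approx}), we obtain
\begin{align}
\Delta&\leq\tr\{BM_\pi(\theta)\}+K\rho^{-3}\tr B\nonumber\\
&\leq\Big(\frac K{\sqrt c}-\alpha\Big)\frac{\tr B}{\rho^2}
+\frac{\alpha(\alpha+4)}2\,\frac{\theta^\top B\theta}{\rho^4}.
\label{eq:linear}
\end{align}

Next we average. By (\ref{eq:rot}), we may draw $\mu$ uniformly from a sphere
of radius $r$, independently of $(\Sigma,Q)$. Condition on $\Sigma$ and
choose coordinates in which $\Sigma^{-1}=\diag(\lambda_i)$. Then $\theta$ and
$B$ are independent, and $E[\theta\theta^\top/\rho^4]=\diag(a_i)$ by symmetry
under sign changes. Put $b_i:=EB_{ii}$. We claim that
\begin{equation}
\lambda_i>\lambda_j\quad\Longrightarrow\quad
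a_i\geq a_j\ \mbox{ and }\ b_i\leq b_j.
\label{eq:order}
\end{equation}
In the next two paragraphs, a prime denotes the exchange of coordinates $i$
and $j$.

For the first inequality we may assume $r>0$. The direction
$\omega=\theta/\|\theta\|$ is distributed as that of a $N_d(0,\Sigma^{-1})$
vector. Its density on the unit sphere is thus proportional to
$q(\omega)^{-d/2}$, where $q(\omega):=\omega^\top\Sigma\omega$. Also
$\|\theta\|^2=r^2/q(\omega)$. So $a_i-a_j$ is a positive multiple of
$$
\int(\omega_i^2-\omega_j^2)\{\gamma(q(\omega))-\gamma(q(\omega'))\}\,
\diff\omega,\qquad \gamma(q):=q^{1-d/2}(cq+r^2)^{-2}.
$$
The integrand is nonnegative, because $\gamma$ is decreasing and
$q(\omega)-q(\omega')=(\lambda_i^{-1}-\lambda_j^{-1})(\omega_i^2-\omega_j^2)$.

For the second inequality, let
$\Psi(x):=\log|\diag(e^{x_1},\dots,e^{x_d})+Q|$. The determinant is a sum of
exponentials of linear forms in $x$. Its coefficients are principal minors of
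$Q$, which are nonnegative, so $\Psi$ is convex. At
$x=(\log\lambda_1,\dots,\log\lambda_d)$ we have $\partial_i\Psi=V_{ii}$.
Since the law of $Q$ is invariant under permutations of the coordinates,
$$
0\leq E\big[(x-x')^\top\{\nabla\Psi(x)-\nabla\Psi(x')\}\big]
=2(x_i-x_j)(b_j-b_i).
$$
This proves (\ref{eq:order}).

If $\lambda_i=\lambda_j$, then $a_i=a_j$ by symmetry. Hence
$\sum_{i,j}(a_i-a_j)(b_i-b_j)\leq0$, which gives
$$
E\frac{\theta^\top B\theta}{\rho^4}=\sum_ia_ib_i
\leq\frac1d\sum_ia_i\sum_jb_j\leq\frac1d\,E[\rho^{-2}]\,E[\tr B].
$$
By (\ref{eq:linear}), the mean of $\Delta$ given $\Sigma$ is at most
$$
\Big\{\frac K{\sqrt c}-\frac{\alpha(2d-4-\alpha)}{2d}\Big\}
E[\rho^{-2}]\,E[\tr B].
$$
This is negative for $c\geq c_0(d,\alpha)$, since $B\neq0$ whenever
$Q\neq0$. Minimaxity follows from Lemma \ref{lem:minimax}. \qed

\section{Priors that use the future covariance}
\label{sec:dep}

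We now prove (KK2). The inequality needs only the fact that the mean of a
superharmonic function over a sphere is at most its value at the center. The
theorem is formulated so that $Q$ may be singular.

\begin{theorem}
\label{thm:short}
Let $A$ be any $d\times d$ matrix with $AA^\top=\Sigma-\Sigma_w$. Suppose
that $m_\pi(\cdot\,;\Sigma)$ is finite and that $z\mapsto\pi(x+Az)$ is
superharmonic for almost every $x$. Then $R(\pi,\mu)\leq R(\pi_{\rm I},\mu)$
for every $\mu$, and $p_\pi$ is minimax. The inequality is strict for every
$\mu$ unless, for each $z$, $\pi(\cdot+Az)=\pi$ almost everywhere.
\end{theorem}

\begin{corollary}
\label{cor:kk2}
Statement (KK2) holds whenever $Q$ is positive definite, and in particular
for $H=I_d$. For nonconstant $\pi$, the inequality is strict at every $\mu$.
\end{corollary}

\noindent{\bf Proof of Theorem \ref{thm:short}.}\quad
Since $Z$ is spherically symmetric, $E\,\pi(x+\sqrt2AZ)\leq\pi(x)$ for almost
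every $x$. Convolving with $N_d(0,\Sigma_w)$ gives
$m_\pi(\cdot\,;\Sigma_w+2AA^\top)\leq m_\pi(\cdot\,;\Sigma_w)$. By Lemma
\ref{lem:ratio}, the law of $y$ given $w$ is $N_d(w,AA^\top)$, so
\begin{equation}
E[m_\pi(y;\Sigma)\,|\,w]=m_\pi(w;\Sigma+AA^\top)
=m_\pi(w;\Sigma_w+2AA^\top)\leq m_\pi(w;\Sigma_w).
\label{eq:key}
\end{equation}
Thus $E_\mu L\leq1$, and
$$
R(\pi,\mu)-R(\pi_{\rm I},\mu)=E_\mu\log L\leq E_\mu L-1\leq0.
$$
Lemma \ref{lem:minimax} gives minimaxity.

Equality at some $\mu$ forces $L=1$ almost surely. By continuity of the
marginal densities, $m_\pi(x+Az;\Sigma)=m_\pi(x;\Sigma_w)$ for all $x$ and
$z$. The right-hand side does not involve $z$, so $\pi(\cdot+Az)$ and $\pi$
have the same marginal density. They agree almost everywhere by uniqueness of
the Laplace transform. \qed

\noindent{\bf Proof of Corollary \ref{cor:kk2}.}\quad
Since $U^\top\Lambda^{-1}U=\Sigma_w^{-1/2}\Sigma\Sigma_w^{-1/2}$, we have
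$A^*A^{*\top}=\Sigma-\Sigma_w\succ0$. So $A^*$ is invertible, and each
$\pi(x+A^*\cdot)$ is a translate of $\pi(A^*\cdot)$. The marginal density is
finite by Lemma \ref{lem:finite}, and Theorem \ref{thm:short} applies. In the
case of equality, $\pi$ is constant almost everywhere. It is then constant,
because a superharmonic function is the limit of its means over shrinking
balls. \qed

If $Q$ is singular, (KK2) has to be read as in Theorem \ref{thm:short}. The
range of $A^*$ is then a null set, so a condition on $\pi(A^*\cdot)$ alone
does not restrict $p_\pi$; it must be imposed on the parallel slices as well.
Likewise, $\pi$ must be nonconstant along these slices, since otherwise
$L=1$.

\section{Application to Normal linear regression}
\label{sec:reg}

Let $y\sim N_p(X^\top\beta,\sigma^2I_p)$ and
$\tilde y\sim N_{\tilde p}(\tilde X^\top\beta,\tilde\sigma^2I_{\tilde p})$ be
independent. Here $\beta\in\mathbb R^d$ is unknown, the variances are known,
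and $XX^\top$ is invertible. The least squares estimator is sufficient, so
every Bayesian predictive density depends on $y$ only through it. This is the
model of the preceding sections with $\mu=\beta$ and
$$
\Sigma=\sigma^2(XX^\top)^{-1},\qquad H=\tilde X^\top,\qquad
Q=\tilde\sigma^{-2}\tilde X\tilde X^\top.
$$
We call the law of a design $X$ rotation invariant if $PX$ has the same law
for every orthogonal $P$.

\begin{theorem}
\label{thm:reg}
(i) For fixed designs, Theorem \ref{thm:short} and Corollary \ref{cor:kk2}
hold with the matrices above.

(ii) Let $X$ and $\tilde X$ be independent with rotation invariant laws,
with $\tilde X$ not almost surely zero and $\mathcal R(\pi_{\rm I},\beta)$
finite. For the priors of Theorem \ref{thm:repair}, the predictive density
based on $\pi_\Sigma$ dominates $p_{\rm I}$ and is minimax under
$\mathcal R$.

(iii) Let $p=d\geq10^6$, $\tilde p=1$ and $\sigma=\tilde\sigma=1$. There are
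independent designs with smooth rotation invariant densities, and a prior
$\pi=1+\epsilon\pi_{\rm S}$, such that
$\mathcal R(\pi_\Sigma,\beta)>\mathcal R(\pi_{\rm I},\beta)$ for some
$\beta$.
\end{theorem}

\Proof
Part (i) follows from the reduction above. Replacing $(X,\tilde X)$ by
$(PX,P'\tilde X)$ replaces $(\Sigma,Q)$ by $(P\Sigma P^\top,P'QP'^\top)$, so
(ii) follows from Theorem \ref{thm:repair}. For (iii), the designs $X=I_d$
and $\tilde X=(\sqrt{d-1},0,\dots,0)^\top$ give the pair $(I_d,Q_0)$ in the
proof of Theorem \ref{thm:counter}. Take smooth compactly supported densities
so close to these designs that
$(\Sigma,Q)\in\mathcal U\times\mathcal U'$, and then apply independent
uniformly distributed $P$ and $P'$. \qed

Part (i) gives Theorem 4.2 of \cite{kk}. Part (iii) contradicts both the
dominance and the minimaxity asserted in their Theorem 4.1.

\section{Conclusions and discussion}

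For priors that are superharmonic in the metric determined by
$\Sigma-\Sigma_w$, dominance and minimaxity follow from the single inequality
(\ref{eq:key}). That inequality says more than the comparison of risks. By
Markov's inequality, the logarithmic loss of $p_\pi$ exceeds that of
$p_{\rm I}$ by $t$ or more with probability at most $e^{-t}$, whatever $\mu$
is.

For priors chosen without the future covariance, rotation invariance and
superharmonicity are not sufficient. Theorem \ref{thm:repair} nevertheless
confirms the qualitative conclusion of \cite{kk} that some such prior
improves on the uniform prior in every dimension $d\geq3$. We have not
settled whether (KK1) holds for the Stein prior itself, or whether it holds
for all rotation invariant superharmonic priors when $d$ is small.

\appendix
\section{Finiteness of the marginal density}

\begin{lemma}
\label{lem:finite}
If $A$ is invertible and $\pi(A\,\cdot)$ is superharmonic, then $m_\pi(z;S)$
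is finite for every $z$ and every $S\succ0$.
\end{lemma}

\Proof
Choose $x_0$ with $\pi(x_0)<\infty$ and $t$ with $tAA^\top\succ S$. The ratio
$N_d(\mu;z,S)/N_d(\mu;x_0,tAA^\top)$ is bounded in $\mu$ by some $C$. Hence
$m_\pi(z;S)\leq C\,E\,\pi(x_0+\sqrt tAZ)\leq C\pi(x_0)$. \qed

\end{document}
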